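\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\inner}[2]{( #1 , #2 )}
\newcommand{\diff}[1]{\,\mathrm{d}#1}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[A law of the iterated logarithm for SPI]{A law of the iterated logarithm for the stochastic proximal iteration in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic proximal iteration in a Hilbert space is known to have a mean-square error of order $1/k$ on strongly convex problems. This exponent is optimal, but it does not describe the error of an individual run. We prove sharp pathwise rates, without assuming that the sampled functions are differentiable or strongly convex. Under a local curvature condition in expectation, finite variance at the minimizer implies that the error is almost surely of order at most $\sqrt{\ln\ln k/k}$, and we find the best possible constant and step size threshold. For locally Lipschitz losses whose mean has a second-order expansion at the minimizer, we determine the exact set of limit points of the rescaled error. We also obtain optimal rates when the variance is infinite. If the curvature condition is global, we further prove optimal bounds for all moments, which include the known mean-square bound, and a dimension-free deviation inequality with a sharp Gaussian term.
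\end{abstract}

\maketitle

\section{Introduction}
Let $H$ be a real Hilbert space. The problem studied in this paper is to find
\begin{equation*}
  w^* = \argmin_{w \in H} F(w), \qquad F(w) = \E_{\xi}[f(w,\xi)],
\end{equation*}
where each $f(\cdot,\xi)$ is convex. In supervised learning, $\xi$ is a data point or a batch, and $f(w,\xi)$ is the loss that the parameter $w$ incurs on it. While the stochastic gradient method (SGD) takes an explicit step for the sampled loss, the \emph{stochastic proximal iteration} (SPI) takes the implicit step
\begin{equation*}
  w^{k+1} = \argmin_{w \in H} \Big\{ \alpha_k f(w,\xi^k) + \frac12 \|w - w^k\|^2 \Big\}.
\end{equation*}

Building on Ryu \& Boyd~\cite{RB}, Eisenmann, Stillfjord \& Williamson~\cite[Theorem~2.1]{ESW} proved that
\begin{equation}\label{eq:old}
  \E\big[\|w^k - w^*\|^2\big] \le \frac{C}{k}
  \qquad \text{if } \alpha_k = \frac{\eta}{k} \text{ and } \eta > \frac1\mu.
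\end{equation}
In their theorem, $f(\cdot,\xi)$ has a square-integrable modulus of strong convexity $\mu_\xi \ge 0$ with mean $\mu > 0$. Its gradient is locally Lipschitz continuous, with constants bounded by a polynomial of degree $2^m-2$, and $\nabla f(w^*,\xi)$ has $2^m$ moments. Their experiments led them to suggest that the convergence also takes place almost surely.

The exponent in~\eqref{eq:old} cannot be improved. However, the method is usually run only once, and \eqref{eq:old} gives a poor description of a single run. At confidence level $1-\delta$, for example, it only yields an error of order $(\delta k)^{-1/2}$. Our main goal is the pathwise bound
\begin{equation}\label{eq:new}
  \limsup_{k\to\infty} \sqrt{\frac{k}{2\ln\ln k}}\, \|w^k - w^*\|
  \le \eta \sqrt{\frac{\|\Sigma\|}{2\mu\eta-1}}
  \qquad \text{almost surely}
\end{equation}
for all $\eta > 1/(2\mu)$, together with its finite-time counterpart. Here $\Sigma$ is the covariance operator of the sampled subgradient at $w^*$. The constant is attained. It involves the operator norm of $\Sigma$, which may be far smaller than the total variance.

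Most quantitative work on SPI concerns errors in expectation. In $\R^d$, such bounds were given by Toulis \& Airoldi~\cite{TA}, Patrascu \& Necoara~\cite{PN} and Patrascu~\cite{Pa}. Asi \& Duchi~\cite{AD} obtained the mean-square rate $1/k$ without smoothness, under restricted strong convexity, and they also proved almost sure convergence and asymptotic normality of averaged iterates. Constant step sizes were analyzed without Lipschitz gradients by Richt\'arik, Sadiev \& Demidovich~\cite{RSD} and Tovmasyan et al.~\cite{TMCR}. In infinite dimensions, Bianchi~\cite{Bi} proved almost sure convergence without a rate. Pischke~\cite{Pi} and Pischke \& Powell~\cite{PP} gave explicit rates in mean and almost surely, also in nonlinear spaces. We know of no result for SPI that identifies the exact pathwise order and constant.

More is known for explicit schemes. Laws of the iterated logarithm for Robbins--Monro procedures, based on linearization at the root, can be found in Kersting~\cite{Ke}, in Mokkadem \& Pelletier~\cite{MP}, who obtain an ellipsoid of limit points in $\R^d$, and, for Banach spaces, in Berger~\cite{Be}. Pham, Rinaldo \& Sarkar~\cite{PRS} prove time-uniform bounds of the same order for bounded or sub-Gaussian noise. Noise of infinite variance is treated by Li~\cite{Li}, Wang et al.~\cite{WGZSE}, Nguyen et al.~\cite{NNNM} and Chandak et al.~\cite{CYOB}. Inequalities of Fuk--Nagaev type~\cite{FN} were proved by Fan, Alquier \& Doukhan~\cite{FAD} for contractive iterations and by Lou, Zhu \& Wu~\cite{LZW} for SGD in linear models. The analysis of an explicit scheme requires control of the sampled gradients along the whole trajectory. In our setting those gradients need not be integrable, and $F$ need not be differentiable at $w^*$.

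Our aim is to show that SPI nevertheless satisfies the classical bounds for an average of independent copies of the subgradient \emph{at the minimizer}. Besides~\eqref{eq:new}, these are the strong laws of Kolmogorov and of Marcinkiewicz and Zygmund, the moment bounds of every order, and the Fuk--Nagaev inequality. The main tool is a pathwise comparison of the error with a scalar martingale, which loses only a factor arbitrarily close to one. The other ingredients are known. Our one-step estimate refines the stability arguments of~\cite{AD,ESW}, the truncation that lets us work with only two moments is due to de~Acosta~\cite{dA}, and the idea of approximating the iterates by a linear recursion is that of~\cite{Ke,MP}.

Section~\ref{section:assumptions} contains the assumptions and the results. The auxiliary lemmas, including the comparison, are collected in Section~\ref{section:preliminaries} and combined in Section~\ref{section:proof}. Section~\ref{section:examples} shows that the results are sharp and gives applications, and Section~\ref{section:conclusions} concludes.

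\section{Assumptions and main theorem}\label{section:assumptions}
Throughout, $(H,\inner{\cdot}{\cdot},\|\cdot\|)$ is separable and identified with its dual. The random variables $\xi,\xi^1,\xi^2,\dots$ are independent and identically distributed. The symbol $\E_{\xi^k}$ denotes integration over $\xi^k$ alone. For a function of $\xi^1,\dots,\xi^k$, this is the conditional expectation given the earlier samples. A sequence is \emph{adapted} if its $k$th term is a function of $\xi^1,\dots,\xi^k$, and \emph{predictable} if it is a function of $\xi^1,\dots,\xi^{k-1}$. We write $a_+ = \max(a,0)$ and
\begin{equation*}
  \ell_k = \ln\ln(k+15) \ge 1, \qquad \omega_k = \sqrt{2\ell_k/k}.
\end{equation*}
With the resolvent $T_{\alpha,\xi} = (I + \alpha\,\partial f(\cdot,\xi))^{-1}$, a deterministic $w^1 \in H$ and $\eta>0$, the scheme reads
\begin{equation}\label{eq:scheme}
  w^{k+1} = T_{\alpha_k,\xi^k} w^k, \qquad \alpha_k = \frac{\eta}{k}.
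\end{equation}

\begin{assumption}\label{ass:f}
  Each $f(\cdot,\xi) \colon H \to (-\infty,\infty]$ is proper, convex and lower semi-continuous, and $f(w,\xi)$ and $T_{\alpha,\xi}w$ are measurable in $(w,\xi)$. There are $w^* \in H$ and a measurable selection $g_\xi \in \partial f(w^*,\xi)$ such that $f(w^*,\xi)$ and $g_\xi$ are integrable and $\E_\xi[g_\xi] = 0$.
\end{assumption}

It follows that the iterates are well-defined and that $w^*$ minimizes $F$. We set $\sigma_p = (\E_\xi[\|g_\xi\|^p])^{1/p}$. If $\sigma_2<\infty$, then $\Sigma$ denotes the covariance operator of $g_\xi$, so that $\|\Sigma\| = \sup_{\|e\|\le1} \E_\xi[\inner{g_\xi}{e}^2]$. The second assumption provides curvature in expectation.

\begin{assumption}\label{ass:curv}
  There are $\mu>0$, $\nu \ge 0$, a radius $R \in (0,\infty]$, measurable functions $\phi(w,\xi) \ge 0$ and $K(w,\xi) \ge 0$, and a random variable $K_\xi \ge 0$ with $\kappa^2 = \E_\xi[K_\xi^2]<\infty$, such that the following hold whenever $\|w-w^*\| \le R$:
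  \begin{itemize}
  \item For all $\xi$, all $z \in H$ and all $v \in \partial f(z,\xi)$,
    \begin{equation}\label{eq:minorant}
      \inner{v-g_\xi}{z-w^*} \ge \phi(w,\xi) - K(w,\xi)\|z-w\|.
    \end{equation}
  \item $\E_\xi[\phi(w,\xi)] \ge \mu\|w-w^*\|^2$.
  \item $\E_\xi\big[(K(w,\xi)-K_\xi)_+^2\big] \le \nu^2\|w-w^*\|^2$.
  \end{itemize}
\end{assumption}

\begin{remark}\label{rem:source}
  The left-hand side of~\eqref{eq:minorant} is nonnegative by monotonicity, and we only ask for a lower bound on it. The subgradients may therefore be arbitrarily large, and $f$ may take the value $\infty$. In the setting of~\cite{ESW}, one can take $R=\infty$, $\phi = \mu_\xi\|w-w^*\|^2$, $K = 2\mu_\xi\|w-w^*\|$ and $K_\xi=0$, and $\mu$ is the same as there.
\end{remark}

\begin{remark}\label{rem:sufficient}
  Lemma~\ref{lem:sufficient} verifies Assumption~\ref{ass:curv} in each of the following situations, where $\mu_0>0$. None of them requires any $f(\cdot,\xi)$ to be strongly convex.
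  \begin{enumerate}[label=(\alph*)]
  \item The left-hand side of~\eqref{eq:minorant} is at least $\inner{M_\xi(z-w^*)}{z-w^*}$, where the operators $M_\xi$ are symmetric and positive, $\E_\xi[\|M_\xi\|]<\infty$ and $\E_\xi[M_\xi] \ge \mu_0 I$. This is restricted strong convexity in the spirit of~\cite{AD}. Here $R=\infty$, and every $\mu<\mu_0$ is admissible.
  \item $F$ is $\mu_0$-strongly convex on the ball of radius $R \in (0,\infty]$ around $w^*$. For every finite $s \le 2R$, the function $f(\cdot,\xi)$ is $L_\xi(1+s)$-Lipschitz on the ball of radius $s$ around $w^*$, where $\E_\xi[L_\xi^2]<\infty$. Every $\mu<\mu_0$ is admissible.
  \item The functions $f(\cdot,\xi)$ and $F$ are differentiable, $\nabla F = \E_\xi[\nabla f(\cdot,\xi)]$, $F$ is $\mu_0$-strongly convex, and the similarity condition
    \begin{equation*}
      \E_\xi\big[\|\nabla f(w,\xi) - \nabla F(w) - g_\xi\|^2\big] \le D^2\|w-w^*\|^2
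    \end{equation*}
    used in~\cite{TMCR} holds. Here $R=\infty$, and every $\mu<\mu_0/2$ is admissible.
  \end{enumerate}
\end{remark}

We can now state the main theorem.

\begin{theorem}\label{theorem:main}
  Let Assumptions~\ref{ass:f} and~\ref{ass:curv} hold. Then the iterates~\eqref{eq:scheme} converge to $w^*$ almost surely, at the following rates.
  \begin{enumerate}[label=(\roman*)]
  \item If $1<p<2$, $\sigma_p<\infty$ and $\mu\eta>1-1/p$, then $\|w^k-w^*\| = o(k^{1/p-1})$ almost surely.
  \item If $\sigma_2<\infty$ and $\mu\eta>1/2$, then almost surely
    \begin{equation*}
      \limsup_{k\to\infty} \frac{\|w^k-w^*\|}{\omega_k} \le \Lambda := \eta\sqrt{\frac{\|\Sigma\|}{2\mu\eta-1}}.
    \end{equation*}
  \end{enumerate}
  If $R=\infty$, then the following bounds hold in addition, for every $k \ge 1$.
  \begin{enumerate}[label=(\roman*),start=3]
  \item If $p>1$, $\sigma_p<\infty$ and $\mu\eta>\beta := \min(1/2,1-1/p)$, then
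    \begin{equation*}
      \E\big[\|w^k-w^*\|^p\big] \le Ck^{-p\beta}.
    \end{equation*}
  \item Let $\eps>0$. If $p>2$, $\sigma_p<\infty$ and $\mu\eta>1-1/p$, then for every $\delta \in (0,1)$, with probability at least $1-\delta$,
    \begin{equation}\label{eq:FN}
      \|w^k-w^*\| \le (\Lambda+\eps)\sqrt{\frac{2\ln(1/\delta)}{k}} + \frac{C}{\sqrt k} + \frac{C}{\delta^{1/p}k^{1-1/p}}.
    \end{equation}
    If instead $\E_\xi[\e^{a\|g_\xi\|}]<\infty$ for some $a>0$ and $\mu\eta>1/2$, then there is a $c>0$ such that this holds without the last term whenever $\ln(1/\delta) \le k^c$.
  \end{enumerate}
  The constants depend only on $\|w^1-w^*\|$, $\eta$, $\mu$, $\nu$, $p$, $\eps$, $\|\Sigma\|$ and the distributions of $\|g_\xi\|$ and $K_\xi$.
\end{theorem}

By Remark~\ref{rem:source}, the case $p=2$ of (iii) contains~\eqref{eq:old}. It needs no Lipschitz condition and only two moments, and the threshold for $\eta$ is halved. Part (ii) also applies under the hypotheses of~\cite{ESW}, and so does (iv) with $p=2^m$ if $m \ge 2$.

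When $F$ has a second-order expansion at $w^*$, we can replace (ii) by an equality. The hypotheses below are Hilbert space versions of those used by Niemiro~\cite{Ni} for convex empirical risk minimization.

\begin{theorem}\label{theorem:exact}
  Let Assumption~\ref{ass:f} hold, and let $f(\cdot,\xi)$ be $L_\xi$-Lipschitz on a fixed ball around $w^*$, where $\E_\xi[L_\xi^2]<\infty$. Suppose that
  \begin{equation}\label{eq:expansion}
    F(w^*+x) = F(w^*) + \tfrac12\inner{Ax}{x} + o(\|x\|^2) \qquad \text{as } \|x\| \to 0,
  \end{equation}
  where $A$ is bounded and symmetric, $A \ge \mu_0 I$ and $\mu_0\eta>1/2$. Set
  \begin{equation*}
    \Gamma = \eta^2\int_0^1 s^{\eta A-I}\,\Sigma\, s^{\eta A-I} \diff{s}.
  \end{equation*}
  Then, almost surely, the sequence $(w^k-w^*)/\omega_k$ is relatively compact in $H$ and its set of limit points is $\{\Gamma^{1/2}e : \|e\| \le 1\}$. In particular,
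  \begin{equation*}
    \limsup_{k\to\infty} \frac{k\,\|w^k-w^*\|^2}{2\ln\ln k} = \|\Gamma\| \qquad \text{almost surely.}
  \end{equation*}
\end{theorem}

Both theorems are proved in Section~\ref{section:proof}. The idea is that one step changes the squared error by terms that involve only $g_\xi$, minus a nonnegative random amount of dissipation. The dissipation may have a heavy upper tail, but large values only help. Its lower tail is controlled exponentially by its first two moments, because it is nonnegative. What remains is a scalar martingale built from the vectors $g_{\xi^k}$.

\section{Preliminaries}\label{section:preliminaries}
In this section and the next, Assumption~\ref{ass:f} is in force and we translate the problem so that $w^*=0$. The letter $C$ denotes a constant that may change between occurrences. We often omit the argument $\xi$, and we write
\begin{equation*}
  \tilde f(x) = f(x,\xi) - f(0,\xi) - \inner{g_\xi}{x}.
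\end{equation*}
This function is convex and nonnegative, and $\E_\xi[\tilde f(x)] = F(x)-F(0)$. We begin with the sufficient conditions for Assumption~\ref{ass:curv}.

\begin{lemma}\label{lem:sufficient}
  The claims of Remark~\ref{rem:sufficient} are true. Under the hypotheses of Theorem~\ref{theorem:exact}, Assumption~\ref{ass:curv} holds for every $\mu \in (0,\mu_0)$ with some $R>0$.
\end{lemma}

\begin{proof}
  In case (a), let $M' = M_\xi\one\{\|M_\xi\| \le N\}$, with $N$ so large that $\E_\xi[M'] \ge \mu I$. Since $\inner{M'z}{z} \ge \inner{M'x}{x} + 2\inner{M'x}{z-x}$, we can take $\phi(x) = \inner{M'x}{x}$, $K(x) = 2N\|x\|$ and $K_\xi=0$.

  In case (b), let $0<\vartheta<1$ and
  \begin{equation*}
    \phi(x) = \frac{\tilde f(x)-\tilde f(\vartheta x)}{1-\vartheta} \ge 0, \qquad
    K_\xi = \frac{4L_\xi}{1-\vartheta}, \qquad K(x) = K_\xi(1+2\|x\|).
  \end{equation*}
  As $\|g_\xi\| \le L_\xi$, the function $\phi$ is $K(x)$-Lipschitz on the ball of radius $2\|x\|$. On this ball, the subgradient inequality gives $\inner{v-g_\xi}{z} \ge \phi(z)$. This proves~\eqref{eq:minorant} if $\|z-x\| \le \|x\|$. For other $z$, its right-hand side is at most $\phi(x)-K(x)\|x\| \le \phi(0) = 0$. The function $s \mapsto F(sx)-\mu_0s^2\|x\|^2/2$ is convex on $[0,1]$ with a nonnegative right derivative at $0$, so it is nondecreasing. Hence $\E_\xi[\phi(x)] \ge \frac{1+\vartheta}{2}\mu_0\|x\|^2$, and we choose $\vartheta$ close to $1$. Under~\eqref{eq:expansion}, the same construction gives $\E_\xi[\phi(x)] = \frac{1+\vartheta}{2}\inner{Ax}{x} + o(\|x\|^2)$, which proves the last claim.

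  In case (c), let $\vartheta>0$ and $y = (I+\vartheta\nabla F)^{-1}x$, so that $\|y\| \le \|x\|$ and $\vartheta\|\nabla F(y)\| = \|x-y\| \le \|x\|$. By convexity,
  \begin{equation*}
    \inner{v-g_\xi}{z} \ge \tilde f(z) \ge \big(\tilde f(y) + \inner{\nabla\tilde f(y)}{z-y}\big)_+.
  \end{equation*}
  Thus~\eqref{eq:minorant} holds with $\phi(x) = (\tilde f(y) + \inner{\nabla\tilde f(y)}{x-y})_+$ and $K(x) = \|\nabla\tilde f(y)\|$. We have $\E_\xi[K(x)^2] \le (D^2+\vartheta^{-2})\|x\|^2$ and
  \begin{equation*}
    \E_\xi[\phi(x)] \ge \frac{\mu_0}{2}\|y\|^2 + \frac1\vartheta\|x-y\|^2 \ge \frac{\mu_0}{2+\vartheta\mu_0}\|x\|^2.
  \end{equation*}
  It remains to take $K_\xi=0$ and $\vartheta$ small.
\end{proof}

For the rest of this section, Assumption~\ref{ass:curv} is also in force. The next lemma separates the dissipation in one step from the noise at the minimizer.

\begin{lemma}\label{lem:step}
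  Let $\alpha>0$, $x \in H$, $r=\|x\|$, $r' = \|T_{\alpha,\xi}x\|$ and $g = g_\xi$. Then
  \begin{equation}\label{eq:crude}
    r' \le r + \alpha\|g\|.
  \end{equation}
  If $r \le R$, there is a measurable $h = h_\alpha(x,\xi)$ with $0 \le h \le r^2/(4\alpha)$ such that
  \begin{gather}
    (r')^2 \le r^2 - 2\alpha h - 2\alpha\inner{g}{x} + 2\alpha^2\|g\|^2, \label{eq:step}\\
    \E_\xi[h] \ge \mu r^2 - 2\alpha(\kappa^2+\nu^2r^2), \qquad
    \E_\xi[h^2] \le \tau^2r^2 + B_\tau r^4 \quad \text{for all } \tau>0. \label{eq:h}
  \end{gather}
  The constant $B_\tau$ depends only on $\tau$, $\mu$, $\nu$ and the distribution of $K_\xi$.
\end{lemma}

\begin{proof}
  The resolvent is non-expansive and maps $\alpha g$ to $0$, which gives~\eqref{eq:crude}.

  Let $r \le R$, $\phi = \phi(x,\xi)$ and $K = K(x,\xi)$. Taking $z=0$ and $v=g$ in~\eqref{eq:minorant} shows that $\phi \le Kr$. Since the left-hand side of~\eqref{eq:minorant} is nonnegative, we may multiply $\phi$ and $K$ by a common factor in $(0,1]$ that depends only on $x$. We can therefore assume that $\E_\xi[\phi] = \mu r^2$. Define $h = (\phi-\alpha K^2)_+$. Then $h \le (Kr-\alpha K^2)_+ \le r^2/(4\alpha)$.

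  Let $z = T_{\alpha,\xi}x$, $v = (x-z)/\alpha \in \partial f(z,\xi)$ and $d = \|z-x\|$. By Young's inequality,
  \begin{align*}
    \|z\|^2 &= r^2 - d^2 - 2\alpha\inner{v-g}{z} - 2\alpha\inner{g}{x} - 2\alpha\inner{g}{z-x}\\
    &\le r^2 - 2\alpha\Big(\inner{v-g}{z} + \frac{d^2}{4\alpha}\Big) - 2\alpha\inner{g}{x} + 2\alpha^2\|g\|^2.
  \end{align*}
  The large bracket is nonnegative, and it is at least $\phi - Kd + d^2/(4\alpha) \ge \phi-\alpha K^2$. This proves~\eqref{eq:step}. The first bound in~\eqref{eq:h} follows from $\E_\xi[K^2] \le 2\kappa^2+2\nu^2r^2$.

  For the second, choose $N$ such that $\E_\xi[(K_\xi-N)_+^2] \le \tau^2/4$, and let $Y = (K_\xi-N)_+ + (K-K_\xi)_+$. Then $\phi \le r(N+Y)$, so $\phi^2 \le Nr\phi + \phi^2/2 + r^2Y^2/2$. Hence
  \begin{equation*}
    \E_\xi[h^2] \le \E_\xi[\phi^2] \le 2N\mu r^3 + \frac{\tau^2}{2}r^2 + 2\nu^2r^4
    \le \tau^2r^2 + \Big(\frac{2N^2\mu^2}{\tau^2}+2\nu^2\Big)r^4. \qedhere
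  \end{equation*}
\end{proof}

For the scheme~\eqref{eq:scheme}, we write $x_j = w^j$, $r_j = \|x_j\|$ and $g_j = g_{\xi^j}$. If $1 \le p<2$ and $\sigma_p<\infty$, then the usual truncation $g_j' = g_j\one\{\|g_j\| \le j^{1/p}\}$ satisfies
\begin{equation}\label{eq:truncation}
  \|g_j\| = o(j^{1/p}) \text{ a.s.}, \qquad
  \sum_{j=1}^\infty \frac{\E[\|g_j'\|^2]}{j^{2/p}}<\infty, \qquad
  \|\E[g_j']\| = o(j^{1/p-1}).
\end{equation}
These facts follow from the Borel--Cantelli lemma, from Fubini's theorem, and from $\|\E[g_j']\| \le j^{1/p-1}\E[\|g_j\|^p\one\{\|g_j\|>j^{1/p}\}]$, respectively. In particular, almost surely $g_j = g_j'$ for all large $j$. The case $p=1$ gives convergence, which will later allow us to use the curvature only near $w^*$.

\begin{lemma}\label{lem:convergence}
  Almost surely, $r_k \to 0$.
\end{lemma}

\begin{proof}
  Fix a finite $s \in (0,R]$. Let $y_j = sx_j/r_j$ if $r_j \ge s$, and $y_j=0$ otherwise. With $p=1$ in the definition of $g_j'$, set
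  \begin{equation*}
    Z_j = h_{\alpha_j}(y_j,\xi^j) + \inner{g_j'}{y_j}, \qquad
    d_j = -\alpha_j\big(Z_j-\E_{\xi^j}[Z_j]\big) + \alpha_j^2\|g_j'\|^2.
  \end{equation*}
  By~\eqref{eq:h}, \eqref{eq:truncation} and the convergence theorem for $L^2$-bounded martingales, $\sum_j d_j$ converges almost surely. Suppose that $j$ is large and $r_j \ge s$. Then $g_j=g_j'$ and $\E_{\xi^j}[Z_j] \ge \mu s^2/2$. Non-expansiveness gives $r_{j+1} \le \|T_{\alpha_j,\xi^j}y_j\| + r_j - s$. Applying~\eqref{eq:step} at $y_j$, we get
  \begin{equation*}
    s(r_{j+1}-r_j) \le \tfrac12\big(\|T_{\alpha_j,\xi^j}y_j\|^2-s^2\big) \le -\tfrac12\mu s^2\alpha_j + d_j.
  \end{equation*}
  As $\sum_j\alpha_j=\infty$, it follows that $r_j<s$ infinitely often. If $k$ is large, $r_k \ge s$, and $i<k$ is the last index with $r_i<s$, then
  \begin{equation*}
    r_k \le s + \alpha_i\|g_i\| + \frac1s\sum_{j=i+1}^{k-1}d_j.
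  \end{equation*}
  Here $i \to \infty$ as $k \to \infty$. Thus $\limsup_k r_k \le s$, and $s$ can be taken arbitrarily small.
\end{proof}

When the curvature condition is global, Lemma~\ref{lem:step} also yields moment bounds. The second bound below will take care of very small $\delta$ in~\eqref{eq:FN}.

\begin{lemma}\label{lem:moments}
  Let $R=\infty$, $p>1$, $\sigma_p<\infty$ and $\beta = \min(1/2,1-1/p)$. If $\mu\eta>\beta$, then $\E[r_k^p] \le Ck^{-p\beta}$. If $p>2$ and $\mu\eta>1-1/p$, then also $\E[(r_k-1)_+^p] \le Ck^{1-p}$.
\end{lemma}

\begin{proof}
  All these moments are finite by~\eqref{eq:crude}. Consider one step with $\alpha \le 1$, in the notation of Lemma~\ref{lem:step}. If $r \le \alpha$, then~\eqref{eq:crude} gives $\E_\xi[(r')^p] \le C\alpha^p$. If $r>\alpha$, we claim that $r' \le r+\Delta$, where
  \begin{equation*}
    \Delta = -\frac{\alpha h}{r} - \frac{\alpha\inner{g}{x}}{r} + 3\alpha\|g\|\min\Big(1,\frac{\alpha\|g\|}{r}\Big).
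  \end{equation*}
  For $\alpha\|g\| \le r$, this follows from~\eqref{eq:step} and $r'-r \le ((r')^2-r^2)/(2r)$. For $\alpha\|g\|>r$, it follows from~\eqref{eq:crude}, because then $\Delta \ge -r/4+2\alpha\|g\| \ge \alpha\|g\|$. With $q = \min(p,2)$, we obtain from~\eqref{eq:h} that
  \begin{equation*}
    \E_\xi[\Delta] \le -\mu\alpha r + C\alpha^2r + C\alpha^qr^{1-q}, \qquad
    \E_\xi[|\Delta|^q] \le C\alpha^q(1+r^q),
  \end{equation*}
  and we also have $\Delta_+ \le 4\alpha\|g\|$.

  If $p \le 2$, then $(r+\Delta)^p \le r^p+pr^{p-1}\Delta+|\Delta|^p$, and therefore
  \begin{equation*}
    \E_\xi[(r')^p] \le (1-p\mu\alpha+C\alpha^p)r^p + C\alpha^p.
  \end{equation*}
  If $p>2$, let $s \in \{0,1\}$ and $y = (r-s)_+$. Taylor's formula bounds $(r+\Delta-s)_+^p$ by $y^p+py^{p-1}\Delta+C(y^{p-2}\Delta^2+\Delta_+^p)$. Since $y \le r \le y+1$, we find that
  \begin{equation*}
    \E_\xi[(r'-s)_+^p] \le y^p - p\mu\alpha y^{p-1}(y+s) + C\alpha^2(y^p+y^{p-2}) + C\alpha^p.
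  \end{equation*}
  By Young's inequality, $C\alpha^2y^{p-2}$ is at most $\eps\alpha y^p+C_\eps\alpha^{1+p/2}$ for any $\eps>0$, and also at most $p\mu\alpha y^{p-1}+C'\alpha^p$. We use the first bound for $s=0$ and the second for $s=1$.

  In all cases, $u_k = \E[(r_k-s)_+^p]$ thus satisfies $u_{k+1} \le (1-c/k)u_k+Ck^{-1-d}$ for any fixed $c<p\mu\eta$ and all large $k$. Here $d=p\beta$ if $s=0$ and $d=p-1$ if $s=1$. By hypothesis we can take $c>d$. As in Chung~\cite{Ch}, induction and the inequality $(k+1)^{-d} \ge k^{-d}(1-d/k)$ now give $u_k \le Ck^{-d}$.
\end{proof}

The remaining lemmas will also be applied to auxiliary sequences. We call $(x_j,g_j,h_j)$ \emph{dissipative} if $x_j$ is predictable, $g_j$ and $h_j \ge 0$ are adapted, and, with $r_j = \|x_j\|$, the quantities
\begin{equation*}
  (\alpha,x,r,r',g,h,\xi) = (\alpha_j,x_j,r_j,r_{j+1},g_j,h_j,\xi^j)
\end{equation*}
satisfy~\eqref{eq:crude} always and~\eqref{eq:step}--\eqref{eq:h} whenever $r_j \le R$. By Lemma~\ref{lem:step}, SPI is dissipative. For $\gamma \in (0,\mu\eta)$, we put
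\begin{equation*}
  a_j = j^\gamma\alpha_j = \eta j^{\gamma-1}, \qquad V_n = \sum_{j=1}^n a_j^2.
\end{equation*}
The following comparison is the central step. It assumes nothing about the distribution of $g_j$.

\begin{lemma}\label{lem:comparison}
  Let $(x_j,g_j,h_j)$ be dissipative, $0<\gamma<\mu\eta$ and $0<\eps \le 1/10$. For every sufficiently large constant $C_0$, the following holds. Let $t \ge 1$, $m = \lceil C_0t\rceil<n$ and $S>0$ with $S^2 \ge (\eps^{-2}\kappa^2+\eps^2t)V_n$. Then there are predictable vectors $e_j$ with $\|e_j\| \le 1$, and an event of probability at least $1-\e^{-t}$, on which the conditions
  \begin{equation}\label{eq:conditions}
    \begin{gathered}
      \max_{m\le j<n} r_j \le R, \qquad m^\gamma r_m \le \eps S,\\
      \sum_{j=m}^{n-1}a_j^2\|g_j\|^2 \le \eps^2S^2, \qquad
      \max_{m\le i<n}\sum_{j=m}^{i}a_j\inner{g_j}{e_j} \le S
    \end{gathered}
  \end{equation}
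  together imply that $\max_{m\le k\le n}k^\gamma r_k \le (1+10\eps)S$.
\end{lemma}

\begin{proof}
  For $j \ge m$, define
  \begin{equation*}
    X_j = j^\gamma r_j, \quad \rho_j = \sqrt{X_j^2+\eps^2S^2}, \quad
    q_j = \Big(1+\frac1j\Big)^{2\gamma}, \quad c_j = \frac{q_j\alpha_jj^{2\gamma}}{\rho_j}.
  \end{equation*}
  If $C_0$ is large, then $q_j \le 1+\eps$, and hence
  \begin{equation}\label{eq:c}
    c_jr_j \le (1+\eps)a_j, \qquad c_j\alpha_j \le \frac{2a_j^2}{\eps S}, \qquad c_jr_j^2 \le 2\alpha_jX_j.
  \end{equation}
  Thus $e_j = -c_jx_j/((1+\eps)a_j)$ is predictable and has norm at most one. Concavity of the square root gives
  \begin{equation*}
    \rho_{j+1}-\rho_j \le \frac{X_{j+1}^2-X_j^2}{2\rho_j} = \frac{c_j}{2\alpha_j}\big(r_{j+1}^2-q_j^{-1}r_j^2\big).
  \end{equation*}
  Since $1-q_j^{-1} \le \ln q_j \le 2\alpha_j\gamma/\eta$, we obtain from~\eqref{eq:step} that, if $r_j \le R$,
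  \begin{equation}\label{eq:rho}
    \rho_{j+1}-\rho_j \le c_j\Big(\frac\gamma\eta r_j^2-h_j\Big) + (1+\eps)a_j\inner{g_j}{e_j} + \frac{2a_j^2\|g_j\|^2}{\eps S}.
  \end{equation}

  Let $Y_j$ be the first term on the right-hand side if $r_j \le R$ and $X_j \le 2S$, and let $Y_j=0$ otherwise. Put $\theta = t/(\eps S)$ and $\tau=\eps^2$. We use $h_j \ge 0$ through the inequality $\e^{-u} \le 1-u+u^2/2$ for $u \ge 0$. On the predictable event $\{r_j \le R,\ X_j \le 2S\}$, it gives together with~\eqref{eq:h} and~\eqref{eq:c} that
  \begin{align*}
    \frac1\theta\ln\E_{\xi^j}\big[\e^{\theta Y_j}\big]
    &\le c_j\Big(\frac\gamma\eta r_j^2-\E_{\xi^j}[h_j]\Big) + \frac\theta2c_j^2\,\E_{\xi^j}[h_j^2]\\
    &\le c_jr_j^2\Big(\frac\gamma\eta-\mu+2\nu^2\alpha_j+\frac{2B_\tau\alpha_jt}{\eps}\Big) + \frac{4(\kappa^2+\eps^4t)a_j^2}{\eps S}.
  \end{align*}
  As $\alpha_j \le \alpha_jt \le \eta/C_0$, the last bracket is negative for large $C_0$. Denote the final fraction by $\beta_j$. Then $\exp(\theta\sum_{j=m}^i(Y_j-\beta_j))$ is a nonnegative supermartingale with initial value one, and $\sum_{j=m}^{n-1}\beta_j \le 4\eps S$ by the choice of $S$. The maximal inequality for such supermartingales shows that, with probability at least $1-\e^{-t}$,
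  \begin{equation*}
    \max_{m\le i<n}\sum_{j=m}^iY_j \le 4\eps S+\frac t\theta = 5\eps S.
  \end{equation*}

  Suppose that this and~\eqref{eq:conditions} hold. Then $X_m \le \rho_m \le 2\eps S$. If $m<k \le n$ and $X_j \le 2S$ for $m \le j<k$, summing~\eqref{eq:rho} gives
  \begin{equation*}
    X_k \le \rho_k \le 2\eps S+5\eps S+(1+\eps)S+2\eps S = (1+10\eps)S \le 2S.
  \end{equation*}
  The claim follows by induction on $k$.
\end{proof}

We next apply the comparison to noise of finite variance. Assume that there are a constant $\lambda \ge 0$ and a function $G$ with $\bar\sigma^2 = \E_\xi[G(\xi)^2]<\infty$ such that
\begin{equation}\label{eq:noise}
  \E_{\xi^j}[g_j] = 0, \qquad \|g_j\| \le G_j := G(\xi^j), \qquad
  \sup_{\|e\|\le1}\E_{\xi^j}\big[\inner{g_j}{e}^2\big] \le \lambda.
\end{equation}
For SPI with $\sigma_2<\infty$, this holds with $G(\xi) = \|g_\xi\|$ and $\lambda = \|\Sigma\|$. We need Freedman's inequality~\cite{Fr} in the following form. If real martingale differences $d_j$ satisfy $|d_j| \le c$ and their conditional variances sum to at most $v$, then
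\begin{equation*}
  \P\Big(\max_i\sum_{j\le i}d_j>\sqrt{2vt}+2ct\Big) \le \e^{-t} \qquad \text{for all } t>0.
\end{equation*}

\begin{lemma}\label{lem:maximal}
  Let $(x_j,g_j,h_j)$ be dissipative and satisfy~\eqref{eq:noise}. Let $1/2<\gamma<\mu\eta$ and $\Lambda'>\eta\sqrt{\lambda/(2\gamma-1)}$. Then there are constants $C_0$ and $C_1$ with the following property. Given $t \ge 1$, $m = \lceil C_0t\rceil<n$, $u \ge 0$ and deterministic levels $b_j>0$, set
  \begin{equation*}
    b = \max_{m\le j<n}a_jb_j, \quad \hat G_j = G_j\one\{G_j>b_j\}, \quad
    U = m^\gamma r_m+\sum_{j=m}^{n-1}a_j\big(\hat G_j+\E[\hat G_j]\big).
  \end{equation*}
  Outside an event of probability at most $3\e^{-t}$, the conditions $U \le u$ and $\max_{m\le j<n}r_j \le R$ imply that
  \begin{equation}\label{eq:maximal}
    \max_{m\le k\le n}k^\gamma r_k \le n^{\gamma-1/2}\big(\Lambda'\sqrt{2t}+C_1\big)+C_1(bt+u).
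  \end{equation}
\end{lemma}

\begin{proof}
  We apply Lemma~\ref{lem:comparison} with
  \begin{equation*}
    S = (\sqrt\lambda+\eps)\sqrt{2tV_n}+\eps^{-1}\big((\kappa+2\bar\sigma)\sqrt{V_n}+bt+u\big).
  \end{equation*}
  Note that $n>C_0$ and $V_n/n^{2\gamma-1} \to \eta^2/(2\gamma-1)$. Therefore $(1+10\eps)S$ is bounded by the right-hand side of~\eqref{eq:maximal} if $\eps$ is small and $C_0$ and $C_1$ are large. It remains to check the last two conditions in~\eqref{eq:conditions} when $U \le u$.

  Let $\check g_j = g_j\one\{G_j \le b_j\}$ and $d_j = a_j\inner{\check g_j-\E_{\xi^j}[\check g_j]}{e_j}$. Then $|d_j| \le 2b$, $\E_{\xi^j}[d_j^2] \le \lambda a_j^2$ and $a_j\inner{g_j}{e_j} \le d_j+a_j(\hat G_j+\E[\hat G_j])$. By Freedman's inequality, the last maximum in~\eqref{eq:conditions} is at most $\sqrt{2\lambda tV_n}+4bt+u \le S$ outside an event of probability at most $\e^{-t}$.

  The variables $Z_j = a_j^2G_j^2\one\{G_j \le b_j\}/b^2$ are independent and lie in $[0,1]$, so that $\E[\e^{Z_j}] \le \e^{2\E[Z_j]}$. By Markov's inequality, $b^2\sum_{j=m}^{n-1}Z_j \le 2\bar\sigma^2V_n+b^2t$ outside another event of probability at most $\e^{-t}$. In that case,
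  \begin{equation*}
    \Big(\sum_{j=m}^{n-1}a_j^2\|g_j\|^2\Big)^{1/2} \le \bar\sigma\sqrt{2V_n}+b\sqrt t+u \le \eps S. \qedhere
  \end{equation*}
\end{proof}

With the truncation levels of de~Acosta~\cite{dA}, this becomes a law of the iterated logarithm.

\begin{lemma}\label{lem:LIL}
  Let $(x_j,g_j,h_j)$ be dissipative and satisfy~\eqref{eq:noise}. Suppose that $\mu\eta>1/2$ and that almost surely $r_j \le R$ for all large $j$. Then $\limsup_k r_k/\omega_k \le \eta\sqrt{\lambda/(2\mu\eta-1)}$ almost surely.
\end{lemma}

\begin{proof}
  Take $\gamma$ and $\Lambda'$ as in Lemma~\ref{lem:maximal}. Let $0<\delta<1$ and $s_j = j^{\gamma-1/2}\sqrt{\ell_j}$, so that $j^\gamma\omega_j = \sqrt2\,s_j$. We let $n$ run through the integers $\lceil(1+\delta)^i\rceil$ and choose
  \begin{equation*}
    t = (1+\delta)\ell_n, \qquad b_j = \delta\sqrt{j/\ell_j}, \qquad u = \delta s_n.
  \end{equation*}
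  Then $\e^{-t}$ is summable along this sequence, $m \to \infty$, $m = O(\ell_n)$, and $bt \le 2\eta\delta s_n$ for large $n$.

  We claim that $U = o(s_n)$ almost surely. By~\eqref{eq:crude} and the strong law of large numbers, $r_m = O(m)$, so $m^\gamma r_m = o(s_n)$. If $N$ is the largest index with $b_N<G(\xi)$, then
  \begin{equation*}
    \sum_{j\le N}(j\ell_j)^{-1/2} \le C\sqrt{N/\ell_N} \le CG(\xi)/\delta.
  \end{equation*}
  Since $a_j/s_j = \eta(j\ell_j)^{-1/2}$, Fubini's theorem gives $\sum_j a_j\E[\hat G_j]/s_j \le C\bar\sigma^2/\delta$. Hence $\sum_j a_j(\hat G_j+\E[\hat G_j])/s_j<\infty$ almost surely, and the claim follows from Kronecker's lemma.

  By Lemma~\ref{lem:maximal} and the Borel--Cantelli lemma, almost surely
  \begin{equation*}
    \max_{m\le k\le n}k^\gamma r_k \le \big(\Lambda'\sqrt{2(1+\delta)}+C_1(2\eta+1)\delta+o(1)\big)s_n
  \end{equation*}
  along the sequence. Given a large $k$, take its first member $n \ge k$. Then $m \le k$ and $s_n/s_k \le (1+\delta)^{\gamma-1/2}+o(1)$. As $C_1$ does not depend on $\delta$, letting $\delta \to 0$ gives $\limsup_k r_k/\omega_k \le \Lambda'$. Finally, we let $\Lambda'$ decrease to its lower bound and $\gamma$ increase to $\mu\eta$.
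\end{proof}

\section{Proof of main theorem}\label{section:proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
  Almost sure convergence is Lemma~\ref{lem:convergence}. Part (ii) then follows from Lemma~\ref{lem:LIL}, and part (iii) is contained in Lemma~\ref{lem:moments}.

  For (i), let $\beta = 1-1/p$ and $\beta<\gamma<\min(\mu\eta,1/2)$, so that $V_n$ is bounded. Fix $\delta>0$. For $n$ running through the large powers of two, we apply Lemma~\ref{lem:comparison} with $\eps=1/10$, $t=2\ell_n$ and $S = S_n = \delta n^{\gamma-\beta}$. Since $m \to \infty$, $m = O(\ell_n)$ and $r_j \to 0$, the first two conditions in~\eqref{eq:conditions} hold for all large $n$, almost surely. In the other two, we may for large $n$ replace $g_j$ by the truncation $g_j'$ from~\eqref{eq:truncation}. We have $\sum_{j\le n}a_j\|\E[g_j']\| = o(S_n)$ and
  \begin{equation*}
    \sum_{n \in \{2,4,8,\dots\}} S_n^{-2}\sum_{j\le n}a_j^2\,\E[\|g_j'\|^2] \le \frac{C}{\delta^2}\sum_{j=1}^\infty j^{-2/p}\,\E[\|g_j'\|^2]<\infty.
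  \end{equation*}
  We apply Markov's inequality to $\sum_j a_j^2\|g_j'\|^2$ and Doob's inequality to the martingale $\sum_j a_j\inner{g_j'-\E[g_j']}{e_j}$. The Borel--Cantelli lemma then shows that the remaining conditions hold for all large $n$, almost surely. The probabilities $\e^{-t}$ are summable as well. Consequently, $k^\gamma r_k \le 2\delta n^{\gamma-\beta}$ for $n/2<k \le n$ and all large $n$. Since $\delta$ is arbitrary, $r_k = o(k^{-\beta})$.

  For the first claim of (iv), put $D = \delta^{-1/p}k^{1/p-1}$. By Lemma~\ref{lem:moments} and Markov's inequality, $r_k \le 1+CD$ with probability at least $1-\delta$. This implies~\eqref{eq:FN} if $D \ge 1$ or if $k$ is below a fixed bound. We may thus assume that $k$ is large and $\delta>k^{1-p}$. Choose $\gamma \in (1-1/p,\mu\eta)$ so close to $\mu\eta$ that $\Lambda' = \Lambda+\eps$ is admissible in Lemma~\ref{lem:maximal}, and take
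  \begin{equation*}
    n=k, \qquad t = \ln(6/\delta), \qquad y = k^\gamma D, \qquad b_j = \frac{y}{ta_j}.
  \end{equation*}
  Then $m = O(\ln k)$, $bt=y$ and
  \begin{equation}\label{eq:pth}
    \sum_{j\le k}\E[(a_jG_j)^p] \le Ck^{p\gamma-p+1} \le Cy^p\e^{-t}.
  \end{equation}
  We now bound the three parts of $U$. First, Lemma~\ref{lem:moments} and Markov's inequality give $m^\gamma r_m \le Cm^\gamma\delta^{-1/p} \le Cy$ with probability at least $1-\e^{-t}$. Secondly, \eqref{eq:pth} gives $\sum_j a_j\E[\hat G_j] \le Cyt^{p-1}\e^{-t} \le Cy$. Thirdly, by~\eqref{eq:pth} there is a constant $C_2$ such that $\max_{j\le k}a_jG_j \le C_2y$ with probability at least $1-\e^{-t}$. On that event, $a_j\hat G_j$ equals $Z_j = \min(a_j\hat G_j,C_2y)$. By independence and~\eqref{eq:pth},
  \begin{equation*}
    \ln\E\Big[\exp\Big(\frac{t}{2C_2y}\sum_{j\le k}Z_j\Big)\Big]
    \le \e^{t/2}\sum_{j\le k}\P\Big(a_jG_j>\frac yt\Big) \le Ct^p\e^{-t/2} \le C.
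  \end{equation*}
  Hence $\sum_{j\le k}Z_j \le Cy$ with probability at least $1-\e^{-t}$. Altogether, $U \le Cy$ with probability at least $1-3\e^{-t}$. Lemma~\ref{lem:maximal} with $u=Cy$ now shows that
  \begin{equation*}
    r_k \le k^{-1/2}\big(\Lambda'\sqrt{2t}+C_1\big)+CD
  \end{equation*}
  with probability at least $1-6\e^{-t} = 1-\delta$. Since $\sqrt{2t} \le \sqrt{2\ln(1/\delta)}+2$, this is~\eqref{eq:FN}.

  Finally, suppose that $\|g_\xi\|$ has an exponential moment. Choose $\gamma \in (1/2,\mu\eta)$ such that $\Lambda' = \Lambda+\eps$ is admissible, and then $c>0$ such that both $c(\gamma+3)$ and $(\gamma-1)_++3c$ are at most $\gamma-1/2$. Let $\ln(1/\delta) \le k^c$. For bounded $k$, the number $\delta$ is bounded away from zero, and the claim follows from (iii) with $p=2$. For large $k$, take $n=k$, $t = \ln(6/\delta) \le 3k^c$ and $b_j = k^{2c}$. Then $m \le Ck^c<k$ and $bt \le Ck^{\gamma-1/2}$. The exponential moment gives $\sum_{j\le k}a_j\E[\hat G_j] \le 1$ and
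  \begin{equation*}
    \P\Big(\max_{j\le k}G_j>k^{2c}\Big) \le Ck\e^{-ak^{2c}} \le \e^{-t}.
  \end{equation*}
  Outside this event, $\hat G_j = 0$ for $j \le k$, and $r_m \le r_1+\eta mk^{2c}$ by~\eqref{eq:crude}. Thus $U \le Ck^{c(\gamma+3)} \le Ck^{\gamma-1/2}$, and Lemma~\ref{lem:maximal} completes the proof.
\end{proof}

For the exact law, we compare SPI with a linear recursion. Lemma~\ref{lem:LIL} applies to the difference because its constant involves only the variance in each single direction. The total variance of the additional noise need not be small.

\begin{proof}[Proof of Theorem~\ref{theorem:exact}]
  We have $\|g_\xi\| \le L_\xi$, so Lemma~\ref{lem:sufficient} and Theorem~\ref{theorem:main}\,(ii) give $r_k = O(\omega_k)$ almost surely. Choose a finite $R>0$ such that $f(\cdot,\xi)$ is $L_\xi$-Lipschitz on the ball of radius $2R$, and such that $F(d)-F(0) \le C\|d\|^2$ for $\|d\| \le R$.

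  \emph{Step 1: linear recursions.} Let $\zeta_k$ be adapted and satisfy~\eqref{eq:noise} in place of $g_k$, and consider
  \begin{equation}\label{eq:linear}
    y_1 = 0, \qquad y_{k+1} = (I+\alpha_kA)^{-1}(y_k-\alpha_k\zeta_k).
  \end{equation}
  This is a proximal step for $\frac12\inner{A\,\cdot}{\cdot}+\inner{\zeta_k}{\cdot}$, and $\inner{Az}{z} \ge \mu_0\|y\|^2-2\mu_0\|y\|\|z-y\|$. The proof of~\eqref{eq:step} therefore shows that $(y_k,\zeta_k,h_k)$ is dissipative with $h_k = (\mu_0-4\mu_0^2\alpha_k)_+\|y_k\|^2$, curvature $\mu_0$ and infinite radius. By Lemma~\ref{lem:LIL},
  \begin{equation}\label{eq:linearLIL}
    \limsup_{k\to\infty}\frac{\|y_k\|}{\omega_k} \le \eta\sqrt{\frac{\lambda}{2\mu_0\eta-1}} \qquad \text{almost surely.}
  \end{equation}
  We denote by $z_k$ the solution of~\eqref{eq:linear} with $\zeta_k = g_k$.

  \emph{Step 2: mean and variance of a step.} Let $\|x\| \le R$, $z = T_{\alpha,\xi}x$ and $v = (x-z)/\alpha$. There is a subgradient at $x$ of norm at most $L_\xi$, so $f(z) \ge f(x)-\alpha L_\xi\|v\|$. Since $v \in \partial f(z)$, it follows that
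  \begin{equation*}
    f(x+d)-f(x) \ge \inner{v}{d}+\alpha\|v\|^2-\alpha L_\xi\|v\| \qquad \text{for all } d \in H.
  \end{equation*}
  The choice $d=0$ gives $\|v\| \le L_\xi$, and hence
  \begin{equation}\label{eq:subgradient}
    \inner{v}{d} \le f(x+d)-f(x)+\alpha L_\xi^2.
  \end{equation}
  Let $v_k = (x_k-x_{k+1})/\alpha_k$, and let $\bar v_k = \E_{\xi^k}[v_k]$ when $r_k \le R$. By~\eqref{eq:subgradient} and~\eqref{eq:expansion},
  \begin{equation*}
    \inner{\bar v_k-Ax_k}{d} \le \tfrac12\|A\|\|d\|^2+o(r_k^2+\|d\|^2)+C\alpha_k.
  \end{equation*}
  We take the supremum over $\|d\| = \delta\omega_k$. Since $r_k = O(\omega_k)$ and $\alpha_k = o(\omega_k^2)$, this yields $\limsup_k\|\bar v_k-Ax_k\|/\omega_k \le \delta\|A\|/2$ for every $\delta>0$. Moreover, $\|x_{k+1}-x_k\| \le \alpha_kL_{\xi^k} = o(k^{-1/2})$ almost surely. Thus
  \begin{equation}\label{eq:drift}
    \chi_k := \bar v_k-Ax_{k+1} = o(\omega_k) \qquad \text{almost surely.}
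  \end{equation}

  For $\|d\| \le R$, \eqref{eq:subgradient} also implies that $\inner{v-g_\xi}{d} \le \tilde f(d)+2L_\xi\|x\|+\alpha L_\xi^2$. Let $\|e\|=1$ and suppose that $s = \sqrt{\|x\|+\alpha} \le R$. Taking $d = \pm se$ and using $\tilde f \ge 0$, we get
  \begin{equation*}
    s\,\E_\xi\big[|\inner{v-g_\xi}{e}|\big] \le \E_\xi\big[\tilde f(se)+\tilde f(-se)\big]+Cs^2 \le Cs^2.
  \end{equation*}
  As $\|v-g_\xi\| \le 2L_\xi$, it follows for every $N>0$ that
  \begin{equation*}
    \E_\xi\big[\inner{v-g_\xi}{e}^2\big] \le CNs+4\E_\xi\big[L_\xi^2\one\{L_\xi>N\}\big].
  \end{equation*}
  Given $\eps>0$, there is therefore a $\delta_0 \in (0,R]$ such that the left-hand side is at most $\eps^2$ for all unit vectors $e$ whenever $\|x\|+\alpha \le \delta_0$.

  \emph{Step 3: linearization.} Let $\zeta_k = v_k-g_k-\bar v_k$ if $r_k+\alpha_k \le \delta_0$, and $\zeta_k=0$ otherwise. This sequence satisfies~\eqref{eq:noise} with $\lambda=\eps^2$ and $G(\xi) = 2L_\xi+\E_\xi[L_\xi]$. Let $y_k$ solve~\eqref{eq:linear}, and put $D_k = x_k-z_k-y_k$. For large $k$ we have $v_k = Ax_{k+1}+\chi_k+g_k+\zeta_k$, and consequently
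  \begin{equation*}
    D_{k+1} = (I+\alpha_kA)^{-1}(D_k-\alpha_k\chi_k).
  \end{equation*}
  Fix $\gamma \in (1/2,\mu_0\eta)$. For large $k$ we also have $(1+1/k)^\gamma \le 1+\mu_0\alpha_k$, so~\eqref{eq:drift} gives
  \begin{equation*}
    (k+1)^\gamma\|D_{k+1}\| \le k^\gamma\|D_k\|+o(k^{\gamma-1}\omega_k).
  \end{equation*}
  Summation shows that $D_k = o(\omega_k)$. By~\eqref{eq:linearLIL}, $\limsup_k\|x_k-z_k\|/\omega_k \le C\eps$. Since $\eps$ is arbitrary, $x_k-z_k = o(\omega_k)$ almost surely, and it suffices to prove the theorem for $z_k$.

  \emph{Step 4: the limit set.} Let $W_k \in C([0,1];H)$ be the piecewise linear function with $W_k(j/k) = (k\omega_k)^{-1}\sum_{i\le j}g_i$ for $0 \le j \le k$. Let $\mathcal B$ be the closed unit ball of $L^2(0,1;H)$. We use Strassen's functional law for independent, identically distributed, centered and square-integrable vectors in a separable Hilbert space, see~\cite{KL,Ph}. It states that, almost surely, $(W_k)$ is relatively compact in $C([0,1];H)$ and that its limit points are exactly the functions $\int_0^{\cdot}\Sigma^{1/2}\psi(s)\diff{s}$ with $\psi \in \mathcal B$.

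  Fix $\delta \in (0,1)$, and let $m = \lceil\delta k\rceil$ and $\Pi_j = \prod_{i=j}^k(I+\alpha_iA)^{-1}$. Then
  \begin{equation*}
    z_{k+1} = \Pi_{m+1}z_{m+1}-\sum_{j=m+1}^k\alpha_j\Pi_jg_j.
  \end{equation*}
  Uniformly in $a \in [0,\|A\|]$, we have $\sum_{i=j}^k\ln(1+\alpha_ia) = \eta a\ln(k/j)+O(1/j)$. The spectral theorem thus gives $\|\Pi_j-(j/k)^{\eta A}\| = O(1/j)$. It follows that $\|\Pi_{m+1}\| \le \delta^{\mu_0\eta}+o(1)$ and that, uniformly for $m<j \le k$,
  \begin{equation*}
    \Big\|\alpha_j\Pi_j-\eta\int_{(j-1)/k}^{j/k}s^{\eta A-I}\diff{s}\Big\| = O(k^{-2}).
  \end{equation*}
  Define $J_\delta W = \eta\int_\delta^1s^{\eta A-I}\diff{W(s)}$. By integration by parts, this is a bounded linear map from $C([0,1];H)$ to $H$. Almost surely, $\sum_{j\le k}\|g_j\| = O(k)$ and $\|g_m\| = o(\sqrt k)$. Together with~\eqref{eq:linearLIL} for $z_{m+1}$, the estimates above therefore give
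  \begin{equation}\label{eq:approx}
    \limsup_{k\to\infty}\Big\|\frac{z_{k+1}}{\omega_k}+J_\delta W_k\Big\| \le C\delta^{\mu_0\eta-1/2},
  \end{equation}
  where $C$ does not depend on $\delta$. By the functional law, $(-J_\delta W_k)$ is relatively compact with limit set $Q_\delta\mathcal B$, where
  \begin{equation*}
    Q_\delta\psi = \eta\int_\delta^1s^{\eta A-I}\Sigma^{1/2}\psi(s)\diff{s}.
  \end{equation*}
  Since $\|s^{\eta A-I}\| \le s^{\mu_0\eta-1}$, the operator $Q_0$ is bounded and $\|Q_\delta-Q_0\| \le C\delta^{\mu_0\eta-1/2}$. Now let $\delta \to 0$ along a sequence. By~\eqref{eq:approx} and $\omega_{k+1}/\omega_k \to 1$, the sequence $z_k/\omega_k$ is totally bounded, and its limit set has Hausdorff distance zero from $Q_0\mathcal B$. The latter set is weakly compact and hence closed, so the two sets coincide. Finally, $Q_0Q_0^* = \Gamma$. The closed convex sets $Q_0\mathcal B$ and $\{\Gamma^{1/2}e : \|e\| \le 1\}$ thus have the same support function, and are equal.
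\end{proof}

\begin{remark}
  The proof of Theorem~\ref{theorem:main} uses $\partial f(\cdot,\xi)$ only through its monotonicity and its resolvent. The theorem therefore also holds for random maximal monotone operators with measurable resolvents that have an integrable selection $g_\xi$ of mean zero at $w^*$ and satisfy Assumption~\ref{ass:curv}.
\end{remark}

\section{Examples}\label{section:examples}
We first show that Theorem~\ref{theorem:main} is sharp. Let $\xi$ be a centered random vector and $f(w,\xi) = \frac\mu2\|w\|^2+\inner{\xi}{w}$. Both assumptions hold with $w^*=0$, $g_\xi=\xi$ and $R=\infty$, and the scheme is
\begin{equation}\label{eq:model}
  (1+\mu\alpha_k)w^{k+1} = w^k-\alpha_k\xi^k.
\end{equation}
\begin{itemize}
\item \emph{The constant.} If $\sigma_2<\infty$ and $\mu\eta>1/2$, then Theorem~\ref{theorem:exact} applies with $\Gamma = \eta^2\Sigma/(2\mu\eta-1)$. So (ii) is an equality for every such distribution. If $H=\R$, $w^1=0$ and $\xi$ is Gaussian, then $\sqrt k\,w^k$ is a centered Gaussian variable whose variance tends to $\Lambda^2$. Letting first $k \to \infty$ and then $\delta \to 0$ shows that $\Lambda+\eps$ in~\eqref{eq:FN} cannot be replaced by a number below $\Lambda$.
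\item \emph{The step size.} If $\xi=0$ and $w^1 \ne 0$, then $k^{\mu\eta}\|w^k\|$ has a positive limit. None of the thresholds for $\mu\eta$ in (i)--(iii) can therefore be lowered.
\item \emph{The moments.} By~\eqref{eq:model}, the conclusion of (iii) forces $\sigma_p<\infty$. The conclusion of (i) forces $\|\xi^k\| = o(k^{1/p})$, and thus $\sigma_p<\infty$ by the Borel--Cantelli lemma. For $\mu\eta=1$ and $w^1=0$, we have $kw^k = -\eta\sum_{j<k}\xi^j$. In $H=\R$, a finite upper limit in (ii) then forces $\sigma_2<\infty$, by Strassen's converse to the law of the iterated logarithm~\cite{St}. In this case our statements reduce to the classical ones for sample means, whose exponents are optimal.
\end{itemize}

Next, consider least squares in $\R^d$, with $\xi=(a,y)$ and $f(w,\xi) = \frac12(y-\inner{a}{w})^2$. Suppose that $y-\inner{a}{w^*}$ is centered, square-integrable and independent of $a$, and that $\E[aa^{\mathsf T}]$ is finite and positive definite. Then $\sigma_2<\infty$, and Remark~\ref{rem:sufficient}\,(a) applies with $M_\xi = aa^{\mathsf T}$. Hence~\eqref{eq:new} holds with $\mu$ equal to the smallest eigenvalue of $\E[aa^{\mathsf T}]$. No fourth moment of $a$ is needed, so the gradient may have infinite variance at every $w \ne w^*$.

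A nonsmooth example in infinite dimensions is regularized median regression, where $f(w,\xi) = |y-\inner{a}{w}|+\frac{\mu_0}{2}\|w\|^2$. Suppose that $\E[|y|+\|a\|^2]<\infty$, and that $y$ has a continuous conditional density $\pi(\cdot \mid a)$ which is bounded uniformly in $a$. Dominated convergence gives~\eqref{eq:expansion} with
\begin{equation*}
  A = \mu_0I+2\E\big[\pi(\inner{a}{w^*} \mid a)\,a\otimes a\big],
\end{equation*}
and Theorem~\ref{theorem:exact} applies for every $\eta>1/(2\mu_0)$.

Finally, the experiment in~\cite[Section~5]{ESW} uses the logistic loss on $L^2(0,1)\times\R$, with a ridge penalty that leaves out the bias. The curvature in the bias direction tends to zero at infinity, so the objective is not globally strongly convex. Our local results still cover it. Both labels occur, so a minimizer exists. The penalty and the curvature of any one loss term together bound the Hessian there from below by some $\mu_0>0$. Thus the iterates converge almost surely for every $\eta>0$, and Theorem~\ref{theorem:exact} gives their exact rate for $\eta>1/(2\mu_0)$.

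\section{Conclusions}\label{section:conclusions}
We have strengthened the mean-square estimate~\eqref{eq:old} to sharp statements about a single run of SPI, under weaker assumptions on the problem and on the step size. The pathwise rates need curvature only in expectation and only near the minimizer, and their order is decided by the moments of the subgradient at that point. With two moments we obtain a law of the iterated logarithm with the best possible constant. For locally Lipschitz losses whose mean has a second-order expansion, we obtain the exact limit set. Under global curvature, the same constant $\Lambda$ governs the Gaussian part of the finite-time deviations. The other constants in the finite-time bounds are independent of the dimension, but we have not optimized them.

\end{document}
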